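# Random Projections as Noise Injection: A Jury Theorem for Affine-Invariant Classifiers on Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the majority vote of classifiers trained on randomly projected copies of one data set, drawn from two Gaussian classes with a common covariance. The base learner may be any affine-invariant rule, including any algorithm run after whitening and a random rotation.

We describe the random subspaces by two overlaps, $\rho$ and $\omega$, and a fluctuation parameter $\delta$, none of which depends on the learner. Suppose the overlaps are bounded away from one and $\delta$ is small compared with $\sigma^2=\max(\rho,\omega)$. We prove that the share of correct votes then has approximately the same distribution as the output of a single low-dimensional classifier smoothed by Gaussian noise. The approximation is uniform over the learner, the sample size, the dimension and the covariance.

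We deduce generalization bounds. When $\sigma$ is also small, members whose error $r$ is below $1/2$ by at least a fixed multiple of $\sigma$ give a vote with error at most $\Phi(\Phi^{-1}(r)/\sigma)+o(1)$. The factor $1/\sigma$ is optimal. We bound the three parameters for Gaussian projections and for the random subspace method.

**Keywords:** Random Projections, Random Subspace Method, Majority Vote, Gaussian Isoperimetry, Learning Theory

## 1. Introduction

When observations are scarce and features plentiful, one can train many classifiers on random low-dimensional views of the data and combine them. Durrant and Kabán [8] explained why this works in one case. Building on [15], they showed that averaging Fisher linear discriminants (FLDs) over Gaussian projections gives a single regularized discriminant. They asked for comparable guarantees for generic linear base classifiers and for Ho's random subspace method [10]. They also observed, without explaining it, that majority voting performed as well as averaging.

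Later precise analyses use the algebra of a particular learner. There are asymptotic formulas for projected discriminants [17], least squares on isotropic features [12], sketched ridge regression [13], feature-subsampled ridge regression [19], and generalized linear models with convex losses [14].

Results for general learners say less about the gain from voting. Cannings and Samworth [6] bound the excess risk of a vote by a multiple of that of its members. Reeve and Kabán [18] obtain rates for ensembles of compressive empirical risk minimizers. Breiman's bound [5] and the related bounds in [9] can certify a gain, but they rest on second moments and involve a correlation between members that must be found separately for each learner.

Here we show that, for Gaussian classes, a symmetry of the learner can replace any formula for it. We assume that the learner does not depend on the choice of affine coordinates in the projected space. Such a rule cannot single out an uninformative direction, so its dependence on each one is weak. As a result, only the average overlap between the uninformative parts of two subspaces matters. This leads to an equivalence between projecting and adding noise, and Gaussian isoperimetry then bounds the error of the vote.

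The last part of our argument follows the pattern of the "Majority is Stablest" theorem of Mossel, O'Donnell and Oleszkiewicz [16]: truncate, replace the variables by Gaussians, and apply an isoperimetric inequality. The idea of noise as a regularizer is also classical [2]. Our contribution is the reduction of a projection ensemble to this setting, with no smoothness or stability assumption on the learner.

Section 2 defines the ensemble, Section 3 states our three theorems, and Section 4 proves them. Sections 5 and 6 discuss sharpness, consequences and limitations.

## 2. Preliminaries

Let $n=N+1$. The training points $x_1,\dots,x_N$ and the query point $x_n$ are independent, with $x_i\sim\mathcal N(\mu_*+y_i\mu,\Sigma)$ in $\mathbb R^d$ and $\Sigma$ positive definite. They form the rows of $\mathbf X$. The labels $y\in\{\pm1\}^n$ are fixed, so all errors are conditional on the class sizes and on the class of the query.

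A *base learner* is described by a measurable function $h:\mathbb R^{n\times k}\to[0,1]$, where $k\geqslant2$. This is the probability, over any internal randomization, that it assigns the label $y_n$ to the last row after training on the others. We assume throughout that it is *affine invariant*:

$$h(XA+\mathbf 1b^T)=h(X)\quad\text{for all invertible }A\text{ and all }b\in\mathbb R^k.$$

Where they are uniquely defined, FLD, quadratic discriminant analysis and unpenalized logistic regression have this property. For $k<N$, any algorithm acquires it if the projected data are first centred, whitened by their training covariance and rotated uniformly at random. Trees, nearest neighbours and neural networks are covered in this form.

A *projection scheme* is the law of a $k\times d$ matrix $R$ of rank $k$, independent of the data, with $R\mu\neq0$ almost surely. The share of correct votes in the converged ensemble, the error of one member, and the error of the majority vote are

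$$v=\mathrm E_R\,h(\mathbf XR^T),\qquad r=1-\mathrm Ev,\qquad \mathrm{err}=\Pr\{v\leqslant1/2\}.$$

In whitened coordinates, a member sees the range of the orthogonal projector

$$P=\Sigma^{1/2}R^T(R\Sigma R^T)^{-1}R\Sigma^{1/2}.$$

Put $\theta=\Sigma^{-1/2}\mu$. The member's signal strength is $s=\|P\theta\|$ and its Bayes direction is $w=P\theta/s$. With $\bar w=\mathrm Ew$ and $\bar P=\mathrm EP$, define the *signal overlap* and the *subspace overlap* by

$$\rho=\|\bar w\|^2,\qquad \omega=\mathrm{Tr}(\bar P^2)/k.$$

The matrix $\Sigma^{-1/2}\bar P\Sigma^{-1/2}$ is the population version of the regularized inverse in [8, 15]. Since $ww^T\preccurlyeq P$ and $\mathrm{Tr}\,\bar P=k$, both overlaps are at most $\lambda_{\max}(\bar P)\leqslant1$, and $\omega\geqslant k/d$.

The *fluctuation* $\delta$ is the least number $\delta\geqslant1/k$ such that, for all vectors $a$ and symmetric matrices $A$,

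$$\mathrm{Var}\langle a,w\rangle\leqslant\delta\|a\|^2,\qquad \mathrm{Var}\,\mathrm{Tr}(AP)\leqslant\delta k\|A\|_F^2. \tag{2.1}$$

We compare the ensemble with the following $k$-dimensional object. Let $Z^\circ,Z'$ be independent $n\times k$ standard Gaussian matrices, and let $D=\mathrm{diag}(\rho^{1/2},\omega^{1/4},\dots,\omega^{1/4})$. The *noise-injected classifier* has vote share

$$v^\circ=\mathrm E_{s,Z'}\,h\left(s\,ye_1^T+Z^\circ D+Z'(I-D^2)^{1/2}\right). \tag{2.2}$$

Here $Z^\circ D$ is the noise in the data, and the last term is injected noise that the vote averages out. The variable $s$ is drawn independently, with its law under the scheme.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. We write $W(X,Y)$ for the supremum of $|\mathrm Ef(X)-\mathrm Ef(Y)|$ over 1-Lipschitz functions $f$.

## 3. Theory

The first theorem identifies the ensemble, the second bounds its error, and the third estimates the parameters for two standard schemes. The constants $C_\epsilon$ depend only on $\epsilon$. In particular, they do not depend on the learner, the scheme, $N$, $k$, $d$, $\mu$ or $\Sigma$.

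**Theorem 3.1 (Projection is noise injection).** *In the setting of Section 2, let $\epsilon\in(0,1/2)$ and suppose $\rho,\omega\leqslant1-\epsilon$. Then*

$$W(v,v^\circ)\leqslant\epsilon\sqrt{\max(\rho,\omega)}+C_\epsilon\sqrt\delta.$$

The fluctuations of $v^\circ$ are at most of order $\sqrt{\max(\rho,\omega)}$. The approximation error is small on this scale whenever $\delta\ll\max(\rho,\omega)$, so the theorem remains informative when members barely overlap. The dimension, covariance, means and scheme enter $v^\circ$ only through $\rho$, $\omega$ and the law of $s$.

**Theorem 3.2 (Jury theorem).** *In the setting of Section 2, for every $\epsilon\in(0,1/2)$ there is $C_\epsilon$ such that the following hold with $\sigma^2=\min\{1,\max(\rho,\omega,C_\epsilon\delta)\}$.*

*(a) If $r<1/2$, then*

$$\mathrm{err}\leqslant\min\left\{\Phi\left(\frac{\Phi^{-1}(2r)}{\sigma}\right),\ \exp\left(-\pi\frac{1-\sigma^2}{\sigma^2}\left(\tfrac12-r\right)^2\right)\right\}+\epsilon.$$

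*(b) If $\sigma\leqslant\epsilon^3/20$ and $r\leqslant1/2-\epsilon\sigma$, then*

$$\mathrm{err}\leqslant\Phi\left(\frac{\Phi^{-1}(r)}{\sigma}\right)+\epsilon.$$

At $\sigma=1$, the first expression in (a) is the classical bound $2r$ for majority votes. For small $\sigma$, the members reinforce one another like $1/\sigma^2$ independent Gaussian scores, although they share both the training set and the query. The only property of the learner in these bounds is its own error.

**Theorem 3.3 (Two projection schemes).** *Let $\lambda_1\geqslant\dots\geqslant\lambda_d$ be the eigenvalues of $\Sigma$, and put $\tau(x)=\sum_{i>x}\lambda_i$.*

*(a) Let $R$ have i.i.d. standard Gaussian entries. There is an absolute constant $C$ such that, if $k\geqslant C$ and $d>Ck$, then*

$$\delta\leqslant C\left(\frac{\tau(k/4)}{\tau(Ck)}\right)^2\frac{\log k}{k},\qquad \bar P\preccurlyeq\frac{2k}{\tau(Ck)}\Sigma+Ce^{-k/C}I.$$

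*(b) Let $R$ select $k$ distinct features uniformly, with $R\mu\ne0$ almost surely. Scale the features so that $\Sigma$ has unit diagonal. Let $\iota$ be the largest fraction of $s^2$ lost by deleting one selected feature. Then*

$$\delta\leqslant\frac{1/k+4\mathrm E\iota}{\lambda_d},\qquad \bar P\preccurlyeq\frac{k}{\lambda_dd}\Sigma.$$

*If the absolute off-diagonal row sums of $\Sigma$ are at most $1-\lambda$ for some $\lambda>0$, and $\max_j|\mu_j|\leqslant K\min_j|\mu_j|$, then $\iota\leqslant2K^2/(\lambda^2k)$.*

For example, consider Gaussian projections with $d\gg k$. Let $\Sigma$ have $l\leqslant k/4$ arbitrarily large eigenvalues, with eigenvectors orthogonal to $\mu$, and let the other eigenvalues lie in a fixed compact subset of $(0,\infty)$. By symmetry, $\bar w$ is also orthogonal to those eigenvectors. Hence

$$\sigma^2=O_\epsilon\left(\frac kd+\frac{l+\log k}{k}\right).$$

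Any affine-invariant learner whose advantage over guessing is much larger than $\sigma$ therefore gives a vote with small error. This holds even if all members see nearly the same $l$ noise directions.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

Write $\mathbf X=\mathbf 1\mu_*^T+(y\theta^T+Z)\Sigma^{1/2}$ with $Z$ standard Gaussian. Let the columns of $U$ be an orthonormal basis of the range of $P$, starting with $w$. Affine invariance gives

$$h(\mathbf XR^T)=F_s(ZU),\qquad F_s(Y):=h(s\,ye_1^T+Y).$$

Call a function on $\mathbb R^{n\times k}$ *invariant* if it is unchanged by right multiplication by $1\oplus O$ for every orthogonal $O$. Each $F_s$ is invariant.

More generally, a *model* is a random pair $(F,U)$, independent of $Z$, where $F$ is invariant with values in $[0,1]$ and $U$ has orthonormal columns. For a model, put $v=\mathrm E[F(ZU)\mid Z]$ and $\bar F=\mathrm EF$. Define $\rho,\omega,\delta$ from $w=Ue_1$ and $P=UU^T$, and put $\sigma_0^2=\max(\rho,\omega)$.

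We use the following facts about Gaussian chaos [11].

- A tensor $f$ of order $m$ defines a Wick polynomial $\mathcal I(f)$, with $\|\mathcal I(f)\|_2^2\leqslant m!\|f\|^2$. Equality holds for symmetric $f$. We write $H_a(g)$ for the Wick power of order $a$ of a standard Gaussian vector $g$.
- We have $\mathrm E[F(ZU)F'(ZU')]=\langle F,\mathcal S_KF'\rangle$, where $K=U^TU'$ and $\mathcal S_K$ acts on tensors of order $m$ as $(I_n\otimes K)^{\otimes m}$.
- A polynomial $f$ of degree $m$ in Gaussian variables satisfies $\|f\|_3\leqslant2^{m/2}\|f\|_2$.

Let $g$ and $\Xi$ be independent standard Gaussian elements of $\mathbb R^n$ and of the space $\mathrm{Sym}_n$ of symmetric matrices. Define

$$T_{\rho,\omega}\Psi(g,\Xi)=\mathrm E_{g',\Xi'}\Psi\left(\sqrt\rho\,g+\sqrt{1-\rho}\,g',\ \sqrt\omega\,\Xi+\sqrt{1-\omega}\,\Xi'\right),$$

where $g',\Xi'$ are independent copies. This operator multiplies the component of degrees $(a,j)$ by $\rho^{a/2}\omega^{j/2}$.

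**Lemma 4.1 (Gaussian limit).** *Fix $\gamma\in(0,1/4)$. To each invariant $\bar F$ with values in $[0,1]$ there corresponds a polynomial $\Psi(g,\Xi)$, with the same Gaussian mean and with $\|\Psi\|_2\leqslant2$, that has the following property. Every model with mean function $\bar F$ and $\sigma_0^2\leqslant1-\gamma$ satisfies*

$$W(v,T_{\rho,\omega}\Psi)\leqslant4\gamma\sigma_0+C_\gamma\sqrt\delta.$$

In this subsection $C$ depends only on $\gamma$. We may assume that $k$ exceeds any such constant, since otherwise $\delta\geqslant1/k$ and a constant $\Psi$ will do.

#### 4.1.1. Invariant functions use many columns

Decompose an invariant $F$ into orthogonal components according to its Hermite degrees $(m_1,\dots,m_k)$ in the columns. Invariance under sign changes makes $m_2,\dots,m_k$ even. Call a column $i\geqslant2$ *active* if $m_i>0$. Let $F^{a,j}$ collect the components with $m_1=a$ and $m_2+\dots+m_k=2j$. It is again invariant.

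**Lemma 4.2.** *For $1\leqslant J\leqslant j$, the components of $F^{a,j}$ with fewer than $J$ active columns have total squared norm at most $40J^3\|F^{a,j}\|_2^2/(k-1)$.*

*Proof.* We may assume $j\geqslant2$. Put $p=k-1$, and consider the operator that multiplies each component by $\sum_{i\geqslant2}\binom{m_i}3$. On the tensor of order $2j$ in the last $p$ columns, it is the sum over triples of tensor slots of $\sum_i(e_ie_i^T)^{\otimes3}$, acting on the column indices in those slots. By invariance, its quadratic form at $F^{a,j}$ is unchanged if this last operator is replaced by $p\,\mathrm E(uu^T)^{\otimes3}$, with $u$ uniform on the unit sphere.

For a symmetric tensor $S$ of order three and $z\sim\mathcal N(0,I_p)$,

$$\mathrm E\langle S,z^{\otimes3}\rangle^2=6\|S\|^2+9\sum_i\Big(\sum_lS_{ill}\Big)^2\leqslant15p\|S\|^2.$$

Since $\mathrm E\|z\|^6\geqslant p^3$, the norm of $p\,\mathrm E(uu^T)^{\otimes3}$ is at most $15/p$. Thus the average of $\sum_{i\geqslant2}\binom{m_i}3$, weighted by squared norms, is at most $15\binom{2j}3/p$.

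If fewer than $J$ columns are active, some $m_i$ is at least $\max(4,2j/J)$. Then $\binom{m_i}3\geqslant m_i^3/16\geqslant\frac38J^{-3}\binom{2j}3$. Markov's inequality completes the proof. □

#### 4.1.2. High degrees cancel in the vote

**Lemma 4.3.** *There are integers $A,J$, depending only on $\gamma$, with the following property. Let $F^{\rm lo}=\sum_{a\leqslant A,\,j<J}F^{a,j}$ and $v^{\rm lo}=\mathrm E[F^{\rm lo}(ZU)\mid Z]$. If $\sigma_0^2\leqslant1-\gamma$, then*

$$\|v-v^{\rm lo}\|_2\leqslant2\gamma\sigma_0+C\sqrt\delta.$$

*Proof.* Take an independent copy $(F',U')$. Put $K=U^TU'$, $\hat\rho=\langle w,w'\rangle$ and $\hat\omega=\|K\|_F^2/k$. The last two variables have means $\rho$ and $\omega$. Conditioning on one copy and using (2.1) shows that both have variance at most $2\delta$. Hence

$$|\hat\rho|,\ \hat\omega\leqslant1-\gamma/2 \tag{4.1}$$

outside an event of probability at most $C\delta$.

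For any part $G$ of $F$ selected by its degrees, and the corresponding part $G'$ of $F'$,

$$\|\mathrm E[G(ZU)\mid Z]\|_2^2=\mathrm E\langle G,\mathcal S_KG'\rangle. \tag{4.2}$$

The integrand has modulus at most one, so the failure of (4.1) contributes at most $C\delta$.

*The part with $j\geqslant J$.* Write $|K|=(K^TK)^{1/2}$. The polar decomposition and the Cauchy–Schwarz inequality give

$$|\langle G,\mathcal S_KG'\rangle|^2\leqslant\langle G,\mathcal S_{|K^T|}G\rangle\,\langle G',\mathcal S_{|K|}G'\rangle.$$

Let $I-B$ be the Schur complement of the first diagonal entry of $I-|K|$, or its lower block if that entry vanishes. Then $|K|\preccurlyeq1\oplus B$ and $0\preccurlyeq B\preccurlyeq I$. Also, $B$ is the lower block of $|K|$ plus a positive semi-definite matrix of rank at most one. By interlacing,

$$\frac{\mathrm{Tr}B^2}{k-1}\leqslant\frac{1+\|K\|_F^2}{k-1}\leqslant\beta:=\hat\omega+\frac4k.$$

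On (4.1) we have $\beta\leqslant1-\gamma/4$ for large $k$.

Tensor powers preserve the order of positive semi-definite matrices, so $\mathcal S_{|K|}\preccurlyeq\mathcal S_{1\oplus B}$. By invariance we may take $B$ diagonal. A component with active set $\mathcal A$ is then multiplied by at most $\prod_{i\in\mathcal A}B_{ii}^2$. All active sets of a given size carry equal weight, and by Maclaurin's inequality this product averages to at most $\beta^{|\mathcal A|}$ over them.

We now apply Lemma 4.2 and treat $|K^T|$ in the same way. This gives

$$|\langle G,\mathcal S_KG'\rangle|\leqslant\beta^J+40J^3/(k-1).$$

Choose $J$ with $(1-\gamma/4)^{J-1}\leqslant\gamma^2$. Then (4.2) is at most $\gamma^2\omega+C\delta$.

*The part with $j<J$ and $a>A$.* Split its symmetric tensor of order $m>A$ according to which slots lie outside the first column. There are at most $m^{2J}$ orthogonal pieces. A piece of $G$ and a piece of $G'$ have at least $m-4J$ slots in which both lie in the first column, and each such slot contributes a factor $\hat\rho$. Therefore, on (4.1) and for $A$ large enough,

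$$|\langle G,\mathcal S_KG'\rangle|\leqslant\sup_{m>A}m^{2J}|\hat\rho|^{m-4J}\leqslant\gamma^2\hat\rho^2.$$

Since $\mathrm E\hat\rho^2\leqslant\rho+2\delta$, expression (4.2) is at most $\gamma^2\rho+C\delta$. Adding the two parts proves the lemma. □

#### 4.1.3. Low degrees depend only on the mean projector

For a column $z_i$, put $\xi_i=(z_iz_i^T-I)/\sqrt2$. It has mean zero and identity covariance on $\mathrm{Sym}_n$. By permutation symmetry, the components of $F^{a,j}$ with exactly $j$ active columns sum to

$$k^{-j/2}\sum_{i_1,\dots,i_j\geqslant2\ \text{distinct}}\left\langle t_{aj},\,H_a(z_1)\otimes\xi_{i_1}\otimes\dots\otimes\xi_{i_j}\right\rangle. \tag{4.3}$$

The tensor $t_{aj}\in(\mathbb R^n)^{\otimes a}\otimes\mathrm{Sym}_n^{\otimes j}$ is symmetric in each group of factors and depends linearly on $F$. The squared norm of (4.3) is $a!\,j!\,\|t_{aj}\|^2\prod_{l=1}^j(1-l/k)$. Hence, for large $k$,

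$$\sum_{a\leqslant A,\,j<J}a!\,j!\,\|t_{aj}\|^2\leqslant2.$$

By Lemma 4.2, the rest of $F^{\rm lo}$ has norm at most $C/\sqrt k$.

For a vector $x$ and a symmetric matrix $B$ of size $d$, define

$$Q(t,x,B)=\sum_{a\leqslant A,\,j<J}2^{-j/2}\,\mathcal I\left(t_{aj}\otimes x^{\otimes a}\otimes B^{\otimes j}\right),$$

where the $a+2j$ row indices of $t_{aj}$ are paired in order with the $a+2j$ column indices. On $\|x\|,\|B\|_F\leqslant1$, this is a $C$-Lipschitz map into $L^2$.

Extending the sum in (4.3) to all index tuples, with Wick ordering, adds a tensor of norm at most $C/\sqrt k$. Consequently

$$\|F^{\rm lo}(ZU)-Q(t,w,P/\sqrt k)\|_2\leqslant C/\sqrt k.$$

For any random tensor $Y$, applying (2.1) and the Cauchy–Schwarz inequality to each coordinate of $Y$ gives

$$\|\mathrm E[Y\otimes(w-\bar w)]\|^2\leqslant\delta\,\mathrm E\|Y\|^2.$$

The same holds with $(P-\bar P)/\sqrt k$ in place of $w-\bar w$. No independence is needed here. We may therefore replace the factors $w$ and $P$ by their means, one at a time. With $\bar t=\mathrm Et$, which is determined by $\bar F$, Lemma 4.3 yields

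$$\|v-Q(\bar t,\bar w,\bar P/\sqrt k)\|_2\leqslant2\gamma\sigma_0+C\sqrt\delta. \tag{4.4}$$

#### 4.1.4. Proof of Lemma 4.1

Set

$$\Psi=\sum_{a\leqslant A,\,j<J}\langle\bar t_{aj},H_a(g)\otimes H_j(\Xi)\rangle.$$

It has the required mean and norm.

Write $\bar w=\sqrt\rho\,f_0$ with $f_0$ a unit vector. Compressing $\bar P$ to $f_0^\perp$ changes it by at most 2 in Frobenius norm. Diagonalize the compression of $\bar P/\sqrt k$ as $\sum_ic_if_if_i^T$. Then

$$0\leqslant c_i\leqslant k^{-1/2},\qquad \sqrt\omega-2/\sqrt k\leqslant\|c\|\leqslant\sqrt\omega.$$

Let $g=Zf_0$, and form $\xi_i$ from $Zf_i$. These variables are independent. Terms with a repeated index contribute at most $C\max_ic_i$ in $L^2$. So the polynomial in (4.4) is within $C/\sqrt k$ in $L^2$ of

$$\sum_{a,j}\rho^{a/2}\sum_{i_1,\dots,i_j\ \text{distinct}}\left\langle\bar t_{aj},\,H_a(g)\otimes c_{i_1}\xi_{i_1}\otimes\dots\otimes c_{i_j}\xi_{i_j}\right\rangle. \tag{4.5}$$

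Replace the $\xi_i$ successively by independent standard Gaussian elements $\Xi_i$ of $\mathrm{Sym}_n$. At step $i$, the polynomial is affine in the variable being replaced. Before and after replacement, the part containing that variable has $L^2$ norm at most $Cc_i$. It is a Gaussian polynomial of bounded degree, so its $L^3$ norm is also at most $Cc_i$.

The first two moments of $\xi_i$ and $\Xi_i$ agree. By Taylor's theorem, the total change in the expectation of a smooth test function $f$ is at most

$$C\|f'''\|_\infty\sum_ic_i^3\leqslant C\|f'''\|_\infty\,\sigma_0^2/\sqrt k.$$

Convolving a 1-Lipschitz function with $\mathcal N(0,\gamma^2\sigma_0^2)$ changes it by at most $\gamma\sigma_0$ and makes its third derivative at most $C/\sigma_0^2$. The replacements therefore cost at most $2\gamma\sigma_0+C/\sqrt k$ in $W$.

Finally, restore the repeated indices with Wick ordering, again at cost $C/\sqrt k$. Since $\sum_ic_i\Xi_i$ has the law of $\|c\|\Xi$, the result has the law of $T_{\rho,\|c\|^2}\Psi$. This is within $C/\sqrt k$ of $T_{\rho,\omega}\Psi$ in $L^2$. Together with (4.4), this proves the lemma. □

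#### 4.1.5. Completing the proof

We realize (2.2) approximately as a model. Take $F=\bar F$. Let $U$ be a stack of $k+1$ square blocks, of which the first is $D$, one chosen uniformly from the others is $(I-D^2)^{1/2}$, and the rest are zero. The vote of this model averages $k$ independent injections of noise, so it is within $1/\sqrt k$ of $v^\circ$ in $L^2$.

For two different choices of the block, $\langle w,w'\rangle=\rho$ and $\mathrm{Tr}(PP')=\rho^2+(k-1)\omega$. The model's overlaps are thus $\rho+O(1/k)$ and $\omega+O(1/k)$. Its fluctuation is $1/k$, because a uniform choice among $k$ unit vectors with a common nonnegative inner product has covariance of norm at most $1/k$.

For any $\rho,\omega\leqslant1-2\gamma$, Lemma 4.1 now gives

$$W(v^\circ,T_{\rho,\omega}\Psi)\leqslant4\gamma\sigma_0+C/\sqrt k. \tag{4.6}$$

The same $\Psi$ serves for the original ensemble. Taking $\gamma=\epsilon/8$ and using the triangle inequality proves Theorem 3.1. □

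### 4.2. Proof of Theorem 3.2

We first replace $\Psi$ by a bounded function.

**Lemma 4.4.** *Let $\eta\in(0,1/2)$ and $\sigma_0^2\leqslant1-\eta$. There is a function $\Psi^*$ with values in $[0,1]$ and mean $1-r$ such that*

$$W(v,T_{\rho,\omega}\Psi^*)\leqslant\eta\sigma_0+C_\eta\sqrt\delta.$$

*Proof.* Take $\gamma$ small in terms of $\eta$, and assume again that $k$ is large. Let $\Psi_1=T_{1-2\gamma,1-2\gamma}\Psi$. Apply (4.6) with both overlaps equal to $1-2\gamma$. It shows that the expected distance of $\Psi_1$ from $[0,1]$ is at most $5\gamma$.

Let $\Psi^*$ be $\Psi_1+c$ clipped to $[0,1]$, with $c\in[-\infty,\infty]$ chosen to give mean $1-r$. Clipping is monotone in $c$, so $f=\Psi_1-\Psi^*$ satisfies $\|f\|_1\leqslant10\gamma$. Also $\mathrm Ef=0$ and $\|f\|_2\leqslant3$. Comparing eigenvalues and then using Nelson's hypercontractive inequality [11], we get

$$\|T_{\rho,\omega}f\|_2\leqslant\sqrt2\,\sigma_0\|T_{1-\eta,1-\eta}f\|_2\leqslant\sqrt2\,\sigma_0\|f\|_{2-\eta}.$$

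By Hölder's inequality, $\|f\|_{2-\eta}^{2-\eta}\leqslant9(10\gamma)^\eta$. Moreover,

$$\|T_{\rho,\omega}(\Psi-\Psi_1)\|_2\leqslant4\gamma\sigma_0\sup_{m\geqslant1}m(1-\eta)^{(m-1)/2}.$$

For small enough $\gamma$, these two errors and the term $4\gamma\sigma_0$ of Lemma 4.1 sum to at most $\eta\sigma_0$. □

We turn to the theorem. The case $r=0$ is trivial. Put $\eta=\epsilon^3/100$ and $C_\epsilon=(C_\eta/\eta)^2$. Since $|x|\varphi(x)\leqslant1/4$, we have

$$|\Phi(\alpha x)-\Phi(x)|\leqslant|\log\alpha|/4\qquad(\alpha>0). \tag{4.7}$$

Suppose first that $\sigma^2>1-\eta$. The first bound in (a) follows from Markov's inequality $\mathrm{err}\leqslant2r$ and (4.7). The second is trivial, since the exponential exceeds $1-\epsilon$.

Otherwise, let $v^*=T_{\rho,\omega}\Psi^*$ and $b=\epsilon^2\sigma/10$. Lemma 4.4 gives $W(v,v^*)\leqslant2\eta\sigma$, and so

$$\mathrm{err}\leqslant\Pr\{v^*\leqslant1/2+b\}+\epsilon/5. \tag{4.8}$$

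By the semigroup property, $v^*=T_{\sigma^2,\sigma^2}f$ for some $f$ with values in $[0,1]$.

For any $[0,1]$-valued function $f$ of a standard Gaussian vector $z$, comparison with a half-space of the same mean gives

$$\|\mathrm E[zf(z)]\|\leqslant\varphi(\Phi^{-1}(\mathrm Ef)). \tag{4.9}$$

Differentiating the Gaussian kernel and applying (4.9) shows that $G=\Phi^{-1}(v^*)$ is Lipschitz with constant $L=\sigma/\sqrt{1-\sigma^2}$. This observation is due to Bakry and Ledoux [1].

*Part (a).* Let $c=\Phi^{-1}(1/2+b)$ and write $\Pr\{G\leqslant c\}=\Phi(-q)$. The Gaussian isoperimetric inequality [3] states that the $t$-neighbourhood of a set of measure $\Phi(-q)$ has measure at least $\Phi(t-q)$. Hence $G$ is stochastically at most $c+L(\zeta+q)_+$, where $\zeta\sim\mathcal N(0,1)$. It follows that

$$r=\mathrm E\Phi(-G)\geqslant\mathrm E\Phi(-L(\zeta+q)_+)-b\geqslant\tfrac12\mathrm E\Phi(-L(\zeta+q))-b=\tfrac12\Phi(-\sigma q)-b.$$

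The map $x\mapsto\Phi(\Phi^{-1}(x)/\sigma)$ is increasing and $1/\sigma$-Lipschitz on $[0,1]$. Therefore

$$\Phi(-q)\leqslant\Phi(\Phi^{-1}(2r)/\sigma)+2b/\sigma.$$

For the second bound, note that $v^*$ is $L/\sqrt{2\pi}$-Lipschitz. Gaussian concentration [4] gives

$$\Pr\{v^*\leqslant1/2+b\}\leqslant e^{-\pi(1/2-r-b)_+^2/L^2}\leqslant e^{-\pi(1/2-r)^2/L^2}+2b/\sigma.$$

Substituting either estimate into (4.8) proves (a).

*Part (b).* Let $t=-\Phi^{-1}(r)$, so that $1/2-r\geqslant t\varphi(t)$. Expand $v^*=1-r+\ell+\ell'$, where $\ell$ is the component of degree one. By (4.9), $\ell$ is a centred Gaussian variable with standard deviation at most $\sigma\varphi(t)$. The remainder satisfies $\|\ell'\|_2\leqslant\sigma^2$.

Since $2b\leqslant(\epsilon/5)(1/2-r)$, Chebyshev's inequality gives

$$\Pr\{v^*\leqslant1/2+b\}\leqslant\Phi\left(-(1-\epsilon/5)t/\sigma\right)+\sigma^4/b^2.$$

The last term is at most $\epsilon/8$. By (4.7), the first is at most $\Phi(-t/\sigma)+\epsilon/5$. With (4.8), this proves (b). □

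### 4.3. Proof of Theorem 3.3

For both schemes, a symmetric function $f$ of the rows of $R$ satisfies

$$\mathrm{Var}f\leqslant\sum_{j=1}^k\mathrm E(f-f_j)^2, \tag{4.10}$$

where $f_j$ is any function of the rows other than row $j$. For independent rows this is the Efron–Stein inequality [4]. For uniform subsets, it holds because the chain that deletes a random element and resamples it has second eigenvalue $\frac{(k-1)(d-k)}{k(d-k+1)}\leqslant1-1/k$. This chain is a lazy Bernoulli–Laplace walk [7].

Let $\Gamma=R\Sigma R^T$ and $\beta=\Gamma^{-1}R\mu$. Deleting row $j$ changes $P$ to $P-u_ju_j^T$, where

$$u_j=\frac{\Sigma^{1/2}R^T\Gamma^{-1}e_j}{\sqrt{(\Gamma^{-1})_{jj}}},\qquad c_j:=\langle u_j,w\rangle=\frac{\beta_j}{s\sqrt{(\Gamma^{-1})_{jj}}}.$$

Thus $\iota=\max_jc_j^2$. Put $\Lambda=\|\sum_ju_ju_j^T\|$. Then

$$1\leqslant\Lambda\leqslant\min(k,\kappa),\qquad\text{where }\kappa=\|\Gamma^{-1}\|\big/\min_j(\Gamma^{-1})_{jj}.$$

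For $f=\mathrm{Tr}(AP)$, the squared changes on deleting each row sum to $\sum_j(u_j^TAu_j)^2\leqslant\Lambda\|A\|_F^2$.

Next, $w=c_ju_j+\sqrt{1-c_j^2}\,w_j$, where $w_j$ is the Bayes direction after the deletion, or zero if no signal remains. For a unit vector $a$,

$$\sum_j\langle a,w-w_j\rangle^2\leqslant2\sum_j\left(c_j^2\langle a,u_j\rangle^2+c_j^4\right)\leqslant4\iota\Lambda.$$

By (4.10),

$$\delta\leqslant\mathrm E\left[\Lambda(1/k+4\iota)\right]. \tag{4.11}$$

*Random subspaces.* Here $\Gamma\succcurlyeq\lambda_dI$ and $(\Gamma^{-1})_{jj}\geqslant1$, so $\kappa\leqslant1/\lambda_d$. This bounds $\delta$. The bound on $\bar P$ follows from $\mathrm ER^TR=(k/d)I$.

Under the additional assumptions, diagonal dominance gives $\|\beta\|_\infty\leqslant\|\mu\|_\infty/\lambda$ and $\Gamma\preccurlyeq2I$. The latter implies $s^2\geqslant k\min_j\mu_j^2/2$, and the bound on $\iota$ follows.

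*Gaussian projections.* We can write $\Gamma=\sum_i\lambda_iz_iz_i^T$ with independent $z_i\sim\mathcal N(0,I_k)$. Let $\lambda_i'=\min(\lambda_i,\lambda_{\lceil Ck\rceil})$. Bernstein's inequality and a net of the sphere [20] give

$$\Big\|\sum_i\lambda_i'(z_iz_i^T-I)\Big\|\leqslant C'\Big(\sqrt{k\textstyle\sum_i\lambda_i'^2}+k\lambda_1'\Big)$$

with probability at least $1-2e^{-k}$, where $C'$ is absolute. Since $\sum_i\lambda_i'\geqslant Ck\lambda_1'$, for large $C$ this implies $\Gamma\succcurlyeq\frac12\tau(Ck)I$. Using $\mathrm ER^TR=kI$, and $P\preccurlyeq I$ on the exceptional event, we obtain the bound on $\bar P$.

Except with exponentially small probability, the terms of $\Gamma$ with $i>k/4$ have total trace at most $2k\tau(k/4)$. At least half of the eigenvalues of $\Gamma$ are then at most $8\tau(k/4)$. Its eigenvectors are Haar distributed and independent of its eigenvalues. So, again except with exponentially small probability, $(\Gamma^{-1})_{jj}\geqslant1/(32\tau(k/4))$ for all $j$. On these events, $\kappa\leqslant64\tau(k/4)/\tau(Ck)$.

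Finally, $s^2=\beta^T\Gamma\beta$ gives $\iota\leqslant\kappa\|\beta\|_\infty^2/\|\beta\|^2$. The direction of $\beta$ is uniform, so the ratio $\|\beta\|_\infty^2/\|\beta\|^2$ has mean $O(\log k/k)$. We substitute into (4.11), using $\Lambda\leqslant k$ and $\iota\leqslant1$ on the exceptional events. □

## 5. Remarks

### 5.1. On the sharpness of the gain

Take $\Sigma=I$, fixed $\|\mu\|=\Delta>0$, and Gaussian projections with $d=\lceil k^{3/2}\rceil$ and $k\to\infty$. Then $\bar P=(k/d)I$ and $\delta=o(k/d)$, so eventually $\sigma^2=k/d$. Use FLD on balanced training sets, large enough that the member error is within $o(\sigma)$ of $\mathrm E\Phi(-s)$.

Since $s/\sigma\to\Delta$ in $L^2$, the bound of Theorem 3.2(b) tends to $\Phi(-\Delta)+\epsilon$ for each class, for every sufficiently small $\epsilon$. But $\Phi(-\Delta)$ is the Bayes error in the full space. Hence $1/\sigma$ cannot be replaced by $(1+c)/\sigma$ for any fixed $c>0$.

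### 5.2. On the role of invariance

Some assumption on the learner is necessary. Let $\Sigma=I$, $\mu_*=0$ and $\mu=(0,1,\dots,1)$. Give every member the first feature and $k-1$ random others. Then $\sigma\to0$ as $k\to\infty$ and $d/k\to\infty$.

Let a member predict the sign of the sum of its informative features, but reverse this prediction when the query's first feature exceeds $\Phi^{-1}(0.6)$. The member error and the ensemble error both tend to $0.4$, so the conclusion of Theorem 3.2 fails. Invariance excludes this dependence on one shared noise direction.

### 5.3. On the choice of projection scheme

Consider two schemes with the same $k$ and the same law of $s$. If both overlaps of the first are no larger than those of the second, then $v_1^\circ$ can be realized as a conditional expectation of $v_2^\circ$. By Jensen's inequality, the first scheme is at least as good for every convex 1-Lipschitz loss of the vote share, up to the errors in Theorem 3.1. This ranking is the same for all affine-invariant learners.

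Inequality (4.4) also compares two schemes on the same data. If their overlaps are at most $\sigma_0^2\leqslant1-\epsilon$ and their fluctuations are at most $\delta$, then

$$\|v_1-v_2\|_2\leqslant\epsilon\sigma_0+C_\epsilon\left(\sqrt\delta+\|\bar w_1-\bar w_2\|+\frac{\|\bar P_1-\bar P_2\|_F}{\sqrt k}+\|\bar F_1-\bar F_2\|_2\right).$$

The last term vanishes when the laws of $s$ agree. Thus the expected matrix used in [8] to describe averaged FLDs is also, in its population form, central to ensembles of nonlinear learners.

### 5.4. On finite ensembles

The vote share of $M$ independently drawn members is within $1/(2\sqrt M)$ of $v$ in $L^2$. Theorems 3.1 and 3.2 therefore hold for finite ensembles, with $\delta$ replaced by $\delta+1/M$.

## 6. Discussion and Future Work

For Gaussian classes and affine-invariant learners, we have separated the quality of a member from the gain due to voting. The gain is guaranteed by the geometry of the subspaces alone. This supplies guarantees of the kind requested in [8] for generic base classifiers and for random subspaces, and they apply directly to the majority vote.

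The results have limitations. The constants $C_\epsilon$ are large, so the theorems are uniform limit statements and do not give numerical bounds at practical values of $k$. The additive $\epsilon$ hides very small errors. Theorem 3.1 excludes overlaps near one, and it loses its force when $\delta$ is comparable with the overlaps, as happens for isotropic data once $d$ reaches order $k^2$. We have also not shown that voting and averaging make the same decisions.

Two extensions remain open: learners that use the coordinate axes, such as ordinary decision trees, and classes that are not Gaussian.

## References

1. Bakry, D. and M. Ledoux: 1996, 'Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator'. *Inventiones Mathematicae* **123**.
2. Bishop, C.: 1995, 'Training with noise is equivalent to Tikhonov regularization'. *Neural Computation* **7**.
3. Borell, C.: 1975, 'The Brunn–Minkowski inequality in Gauss space'. *Inventiones Mathematicae* **30**.
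4. Boucheron, S., G. Lugosi, and P. Massart: 2013, *Concentration Inequalities*. Oxford University Press.
5. Breiman, L.: 2001, 'Random forests'. *Machine Learning* **45**.
6. Cannings, T. and R. Samworth: 2017, 'Random-projection ensemble classification'. *Journal of the Royal Statistical Society B* **79**.
7. Diaconis, P. and M. Shahshahani: 1987, 'Time to reach stationarity in the Bernoulli–Laplace diffusion model'. *SIAM Journal on Mathematical Analysis* **18**.
8. Durrant, R. and A. Kabán: 2015, 'Random projections as regularizers: learning a linear discriminant from fewer observations than dimensions'. *Machine Learning* **99**.
9. Germain, P., A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy: 2015, 'Risk bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm'. *Journal of Machine Learning Research* **16**.
10. Ho, T.: 1998, 'The random subspace method for constructing decision forests'. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **20**.
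11. Janson, S.: 1997, *Gaussian Hilbert Spaces*. Cambridge University Press.
12. LeJeune, D., H. Javadi, and R. Baraniuk: 2020, 'The implicit regularization of ordinary least squares ensembles'. *AISTATS*. arXiv:1910.04743.
13. LeJeune, D., P. Patil, H. Javadi, R. Baraniuk, and R. Tibshirani: 2022, 'Asymptotics of the sketched pseudoinverse'. arXiv:2211.03751.
14. Loureiro, B., C. Gerbelot, M. Refinetti, G. Sicuro, and F. Krzakala: 2022, 'Fluctuations, bias, variance & ensemble of learners: exact asymptotics for convex losses in high-dimension'. *ICML*.
15. Marzetta, T., G. Tucci, and S. Simon: 2011, 'A random matrix-theoretic approach to handling singular covariance estimates'. *IEEE Transactions on Information Theory* **57**.
16. Mossel, E., R. O'Donnell, and K. Oleszkiewicz: 2010, 'Noise stability of functions with low influences: invariance and optimality'. *Annals of Mathematics* **171**.
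17. Niyazi, L., A. Kammoun, H. Dahrouj, M.-S. Alouini, and T. Al-Naffouri: 2020, 'Asymptotic analysis of an ensemble of randomly projected linear discriminants'. arXiv:2004.08217.
18. Reeve, H. and A. Kabán: 2021, 'Statistical optimality conditions for compressive ensembles'. arXiv:2106.01092.
19. Ruben, B. and C. Pehlevan: 2023, 'Learning curves for noisy heterogeneous feature-subsampled ridge ensembles'. arXiv:2307.03176.
20. Vershynin, R.: 2018, *High-Dimensional Probability*. Cambridge University Press.
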